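\documentclass[aps,amsfonts]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}

\begin{document}

\title{Extremal types for weakly correlated fitnesses in the two-block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the largest fitness among the sequences that carry a fixed odd number $D\geq 3$ of mutations in the block model with two long blocks. For nonnegative parent distributions in the three classical domains of attraction, we determine all its limit laws and give a necessary and sufficient condition for convergence. The Fr\'echet and Weibull laws survive the correlations. The Gumbel class breaks into three explicit families, one of which contains the law found by Jain for exponential fitnesses, and no other law can occur. Within the Gumbel class we also construct parents that have no limit law for any such $D$. For tails $\exp[-(1+o(1))f^\delta]$ with $\delta>1$ in this class, a limit exists exactly when $(D+1)/(D-1)$ lies in a subgroup of the positive rationals determined by the parent, and every subgroup occurs.
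\end{abstract}
\maketitle

%=====================================================================
\section{Introduction}
\label{intro}

The extremal types theorem supplies limit laws for the largest of many independent and identically distributed (i.i.d.) random variables, and it also says that the supply is exhausted \cite{deHaan,Resnick87}. If the shifted and rescaled maximum has a nondegenerate limit, that limit is a Fr\'echet, Weibull or Gumbel law, and the parent distribution is said to lie in its domain of attraction. For correlated variables one usually has only solvable examples, and it is hard to tell how many limit laws remain to be found.

Here we settle this question in a model of biological evolution. In the block model of Perelson and Macken \cite{Perelson}, the fitness of a sequence is an average of independent block fitnesses, so sequences with a common block are correlated. The fittest sequence with a given number $D$ of mutations is of interest because it controls the evolution of a very large population \cite{JainKrug}. With two blocks and odd $D$, the competing fitnesses are identically distributed and weakly correlated.

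Jain, Dasgupta and Das \cite{JDD} studied this problem for the exponential parent. They found a product of Bessel factors, each of the form known from a logarithmically correlated random energy model \cite{FB}. Jain \cite{Jain} corrected one factor of the product and asked how the answer depends on the parent, assuming that the i.i.d.\ maximum has a limit law. For $D=1$ the answer is decided by whether the i.i.d.\ scale factor diverges, vanishes or tends to a constant. For fixed $D>1$, she obtained Fr\'echet and Weibull laws for a power law family and a bounded family of parents. In the Gumbel domain only the exponential parent was solved, and even the tails $e^{-f^\delta}$ with $\delta\neq1$ were left open. Other studies of the model concern very short blocks \cite{SJ}, or local maxima and accessible paths \cite{Schmiegelt,Hwang}. The maximum over several independent i.i.d.\ samples has also been studied \cite{Resnick71,Cao}. In the block model, however, each competitor is a sum of two maxima, and all the sample sizes are tied to different powers of one parameter.

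In this article we find exactly how far the list of laws in \cite{Jain} can be extended. Let $D\geq3$ be odd and fixed, and let the parent be nonnegative and lie in one of the three domains. We prove the following.

1. A Fr\'echet or Weibull parent always keeps its i.i.d.\ limit law. For a Gumbel parent, a limit law belongs to one of three families: the laws of $G+\lambda G'$ with $G,G'$ independent Gumbel variables and $0\leq\lambda\leq1$, the products (\ref{kappalaw}), and the parent-dependent products (\ref{thetalaw}). We give the exact conditions for convergence and attain every value of the parameters (Theorem~\ref{main}).

2. The criterion for $D=1$ does not extend. There is a parent whose scale factor tends to one and which has no limit law for any odd $D\geq3$.

3. For Gumbel parents with tail $\exp[-(1+o(1))f^\delta]$, $\delta>1$, we determine which sets of odd $D\geq 3$ can be the set on which a limit exists (Theorem~\ref{arith}). For example, in this class convergence for $D=3$ and $5$ forces convergence for $D=7$ and $17$, and for no other odd $D>5$.

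The main work is to show that the list is complete. Along subsequences there are many more limits, with a number of free parameters that grows with $D$, and no regularity of the parent beyond its domain of attraction is assumed.

Section~\ref{model} describes the model and fixes notation. The limit laws are listed in Sec.~\ref{list}, and the list is shown to be complete in Secs.~\ref{velocity}--\ref{weights}. The dependence on $D$ is treated in Sec.~\ref{depD}, and Sec.~\ref{con} concludes.

%=====================================================================
\section{Block model with two blocks}
\label{model}

A binary sequence of length $2\ell$ is cut into two halves. Each of the $2^\ell$ possible blocks receives an independent fitness $f\geq0$ with cumulative distribution $q$, and has this fitness in either position. The fitness of the sequence is the mean of its two block fitnesses. Fix $D=2m+1\geq3$ and write $d'=D-d$. Let $M_j$ be the largest fitness among the $\binom{\ell}{j}$ blocks with $j$ ones. Twice the largest fitness of a sequence with $D$ ones is
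\be
S=\max_{0\leq d\leq m}X_d,\qquad X_d=M_d+M_{d'} .
\ee
We call $d$ a {\it split}. The $X_d$ are independent because $D$ is odd. A {\it limit law} is a nondegenerate limit in distribution of $S$, after a deterministic shift and positive rescaling, as $\ell\to\infty$ through all integers. It is unique up to {\it type}, that is, up to an increasing affine map.

We often use the convergence of types theorem \cite{Resnick87}: if $W_n\Rightarrow W$ and $(W_n-B_n)/A_n\Rightarrow W'$, with $A_n>0$ and both limits nondegenerate, then $A_n\to A>0$, $B_n\to B$, and $W$ has the law of $AW'+B$.

Let $G,G',G_0,G_1,\dots$ be independent with $\Pb(G\leq x)=\exp(-e^{-x})$, and put $U(x)=\inf\{f:q(f)\geq\exp(-e^{-x})\}$. The largest of $N$ block fitnesses has the law of $U(\ln N+G)$. If $\ell=\lfloor e^t\rfloor$, then $\ln\binom{\ell}{j}=jt-\ln j!+o(1)$. Up to an error that vanishes in total variation, we may therefore take
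\be
M_j(t)=U(jt-\ln j!+G_j),\qquad 0\leq j\leq D,
\label{Mj}
\ee
and let $t\to\infty$ through the reals. We write $f_0=U(G_0)$ for the fitness of the unmutated block and $f^*=\sup U$.

The three domains of attraction are characterised by the following limits, which hold locally uniformly in $x$ \cite{deHaan,Resnick87}:
\be
\frac{U(t+x)}{U(t)}\to e^{x/\gamma},\qquad
\frac{f^*-U(t+x)}{f^*-U(t)}\to e^{-x/\nu},\qquad
\frac{U(t+x)-U(t)}{\hat a(t)}\to x .
\label{domains}
\ee
These are the Fr\'echet domain ($\gamma>0$), the Weibull domain ($\nu>0$, $f^*<\infty$) and the Gumbel domain (for some function $\hat a>0$).

In the Gumbel domain, convolving $U$ with a smooth, even, compactly supported density gives a smooth function $b$ such that, locally uniformly in $x$ as $t\to\infty$,
\be
U(t+x)=b(t)+a(t)\,[x+o(1)],\qquad a=b'>0,\qquad \frac{a(t+x)}{a(t)}\to1 .
\label{ab}
\ee
Any $C^2$ function $b$ with these properties may be used below. Thus $b(\ln N)$ and $a(\ln N)$ are the i.i.d.\ location and scale factors. Since $U(t)\leq e^{o(t)}$, the parent has a finite mean. Define
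\be
a_j=a(jt)\quad(j\geq1),\qquad V_0=b(Dt),\qquad V_d=b(dt)+b(d't)\quad(d\geq1),\qquad R_d=a_d+a_{d'},
\ee
with $a_0=1$ for an unbounded parent and $a_0=0$ for a bounded one. Put $\xi_0=f_0$ and $\xi_j=G_j-\ln j!$ for $j\geq 1$. Then almost surely, and locally uniformly in $s$,
\be
X_d(t+s)=V_d+a_d(\xi_d+ds)+a_{d'}(\xi_{d'}+d's)+o(R_d).
\label{expand}
\ee
The one exception is the split $0$ of a bounded parent. It plays no role, because $X_0\leq f_0+f^*<2f^*$ almost surely while $X_d\to2f^*$ for $d\geq1$.

We write $d\succ e$ if $(V_d-V_e)/(R_d+R_e)\to\infty$. In that case $X_d>X_e$ with probability tending to one. Finally let
\be
\Phi(z)=\E\exp(-ze^{G})=2\sqrt z\,K_1(2\sqrt z),
\ee
where $K_1$ is the modified Bessel function, so that $\Pb(G+G'\leq x)=\Phi(e^{-x})$. The series for $K_1$ \cite{GR} gives
\be
\Phi(z)=\Phi_0(z)+\Phi_1(z)\,z\ln z,\qquad \Phi_0,\Phi_1\ \text{entire},\qquad \Phi_0(0)=\Phi_1(0)=1 .
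\label{series}
\ee

%=====================================================================
\section{Limit laws of the largest fitness}

\subsection{The list of limit laws}
\label{list}

\begin{theorem}
\label{main}
Fix $D=2m+1\geq3$, and let the parent be nonnegative. If it lies in the Fr\'echet or Weibull domain, the largest fitness has the same limit law as the i.i.d.\ maximum. If it lies in the Gumbel domain, a limit law exists if and only if one of the following conditions holds, and its type is then as indicated.

(i) $a(t)\to\infty$, and $0\succ d$ for $1\leq d\leq m$. The limit is the Gumbel law.

(ii) $m\succ d$ for $0\leq d<m$, and $a_{m+1}/a_m\to\mu\in[0,\infty]$. The limit is the law of $G+\lambda G'$ with $\lambda=\min(\mu,1/\mu)$.

(iii) $m\geq2$, $1\succ0$, $a_j/a_1\to1$ for $1\leq j<D$, and there is a $\kappa\in[0,\infty)$ such that $(V_d-V_1)/a_1\to\kappa\ln[dd'/(D-1)]$ for $1\leq d\leq m$. The limit has the cumulative distribution
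\be
\prod_{d=1}^m\Phi\left(\binom{D}{d}(dd')^\kappa e^{-x}\right).
\label{kappalaw}
\ee

(iv) $a(t)\to\sigma\in(0,\infty)$, and there is a $\theta\in[0,\infty)$ such that $V_d-V_0\to\sigma\ln\theta$ for $1\leq d\leq m$. The limit has the cumulative distribution
\be
\E\exp\left(-e^{f_0/\sigma-x}\right)\ \prod_{d=1}^m\Phi\left(\theta\binom{D}{d}e^{-x}\right).
\label{thetalaw}
\ee

Every $\lambda\in[0,1]$, every $\kappa\geq0$ (for $D\geq5$), and every pair $\sigma>0$, $\theta\geq0$ occurs.
\end{theorem}

The first two domains are immediate from (\ref{Mj}) and (\ref{domains}). In the Fr\'echet domain $M_j/M_D\to0$ for $j<D$, so $S/M_D\to1$. In the Weibull domain $(f^*-M_j)/(f^*-M_k)\to0$ for $j>k$, so $(2f^*-S)/(f^*-M_m)\to1$. In the Gumbel domain, sufficiency of (i)--(iv) follows by inserting the conditions in (\ref{expand}) and multiplying the cumulative distributions of the surviving splits.

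We next give the examples. Any positive $C^2$ function $b$ with $b'>0$ and $b''/b'\to0$ satisfies (\ref{ab}) for a parent with $1-q(b(t))=e^{-t}$ at large $t$. Direct substitution gives the following table.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
\hline
Parent & Case & Limit\\
\hline
$b=t^{1/\delta}$, $\delta<1$ & (i) & Gumbel, that is, $\lambda=0$\\
$b=t^{1/\delta}$, $\delta>1$ & (ii) & $\lambda=[m/(m+1)]^{1-1/\delta}$\\
$b'=t^{-\eta}$, $\eta>0$ & (ii) & $\lambda=[m/(m+1)]^{\eta}$\\
$b=t+\sqrt t$ & (ii) & $\lambda=1$\\
$b=t+\kappa\ln t+\ln\ln t$, $\kappa\geq0$, $D\geq 5$ & (iii) & Eq.~(\ref{kappalaw})\\
$b=\sigma(t+\ln\theta)$, $\theta>0$ & (iv) & Eq.~(\ref{thetalaw})\\
$b=\sigma(t-\ln t)$ & (iv) & Eq.~(\ref{thetalaw}) with $\theta=0$\\
\hline
\end{tabular}
\end{center}
The first two rows are the tails $e^{-f^\delta}$ left open in \cite{Jain}. For $\delta<1$ the Gumbel law of the single mutation problem persists, contrary to the expectation expressed there. The exponential parent has $\sigma=\theta=1$, and (\ref{thetalaw}) is then the law of \cite{Jain}. For $D\geq5$ and $\kappa>0$, the law (\ref{kappalaw}) also arises from the gamma density proportional to $f^\kappa e^{-f}$, which has $b=t+\kappa\ln t+\text{const}$.

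A limit need not exist. For $\epsilon>0$ take
\be
b(t)=t+\epsilon\sin\ln\ln t .
\ee
Then $a(t)\to1$, so the single mutation problem has a limit law. But $V_d-V_0=\epsilon\sin\ln\ln t+o(1)$ is bounded and does not converge. Hence (i)--(iv) all fail, for every odd $D\geq3$.

The weights in (\ref{kappalaw}) and (\ref{thetalaw}) are restricted only because convergence is required along all $\ell$. Indeed, let $b=t+g(\ln t)$ with $g$ smooth and of period $\ln(2D)$. Along $t=(2D)^n$, the $m$ differences $V_d-V_0$ can be prescribed freely.

%---------------------------------------------------------------------
\subsection{All surviving splits have the same velocity}
\label{velocity}

From here to the end of Sec.~\ref{weights}, the parent is in the Gumbel domain and
\be
(S(t)-B_t)/A_t\Rightarrow Z,
\ee
where $Z$ is nondegenerate with cumulative distribution $H$. We must derive one of (i)--(iv).

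Along a sequence $t\to\infty$, call the split $d$ {\it active} if the limits
\be
c_d=\lim\frac{V_d-B_t}{A_t},\qquad \alpha_d=\lim\frac{a_d}{A_t},\qquad \alpha_{d'}=\lim\frac{a_{d'}}{A_t}
\ee
exist and are finite. Call it {\it inactive} if $(B_t-V_d)/(A_t+R_d)\to\infty$, in which case $c_d=-\infty$.

Every sequence has a subsequence along which each split is active or inactive. To see this, first note that a bounded parent has $A_t\to0$, $B_t\to2f^*$, $V_0\to f^*$ and $R_0\to0$, so its split $0$ is inactive. In all other cases, divide $a_d$, $a_{d'}$, $A_t$ and $B_t-V_d$ by $A_t+R_d$, and pass to limits $p,p',p''$ and $y\in[-\infty,\infty]$. Suppose that $y=-\infty$, or that $y$ is finite and $p''=0$. Since $\xi_d$ and $\xi_{d'}$ are unbounded above, (\ref{expand}) then gives $(X_d-B_t)/A_t\to\infty$ with positive probability, which is impossible. The remaining possibilities are the two just defined.

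We call the set of active splits along such a subsequence, together with their parameters, a {\it state}. We shall use without comment that a limit or a finiteness property which holds in every state gives the corresponding limit or bound as $t\to\infty$. In particular, $d\succ e$ if $d$ is always active and $e$ is always inactive.

For an active split put
\be
Y_d=c_d+\alpha_d\xi_d+\alpha_{d'}\xi_{d'},\qquad v_d=d\alpha_d+d'\alpha_{d'} .
\ee
By (\ref{expand}), along the subsequence and locally uniformly in $s$,
\be
\frac{S(t+s)-B_t}{A_t}\to Z_s=\max_{d\ \text{active}}(Y_d+v_ds).
\label{Zs}
\ee
Thus $Z_0$ has distribution $H$, and each nondegenerate $Z_s$ has the type of $H$. Following the travelling wave picture of \cite{JDD}, we call $v_d$ the velocity of the split.

We need two elementary facts.

\begin{lemma}
\label{growth}
Let $b$ be unbounded, $1\leq d\leq m$ and $C>0$. If $V_0\geq V_d-C$ for all large $t$, then $\liminf b(t)/t>0$. If $V_0\leq V_d+Ca_D$ for all large $t$, then $b(t)=O(t)$.
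\end{lemma}

\begin{pf}
In the first case take $T$ large, and $\epsilon>0$ such that $b(y)\geq C+\epsilon y$ on $[T,DT]$. The inequality $b(Dt)\geq b(dt)+b(d't)-C$ propagates this bound to all $y\geq T$. In the second case, (\ref{ab}) gives $b(Dt-C')\leq b(dt)+b(d't)$ for large $t$, with $C'=C+1$. This propagates a bound $b(y)\leq C''(y-C')$ in the same way.
\end{pf}

\begin{lemma}
\label{tails}
Let $Y=c+\alpha G+\alpha'G'$ with $\alpha,\alpha'\geq0$ and $\tau=\alpha+\alpha'>0$. Then $\ln\Pb(Y>x)\sim-x/\max(\alpha,\alpha')$ as $x\to\infty$. If $\alpha\alpha'=0$, then $-\ln\Pb(Y\leq x)=e^{(c-x)/\tau}$. Otherwise
\be
-\ln\Pb(Y\leq x)=Ce^{(c-x)/\tau}+\frac{x-c}{2\tau}+C'+o(1),\qquad x\to-\infty,
\ee
where $C>0$ and $C'$ depend only on $\alpha,\alpha'$. For $\alpha'>0$, the function $-\ln\Pb(c+\alpha f_0+\alpha'G\leq x)$ lies between two positive multiples of $e^{-x/\alpha'}$ as $x\to-\infty$.
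\end{lemma}

\begin{pf}
The right tail is bounded below using one summand, and above using exponential moments. For the left tail write $e^{-G}=TW$ and $e^{-G'}=T(1-W)$. Here $W$ is uniform on $(0,1)$ and independent of $T$, and $\Pb(T>y)=(1+y)e^{-y}$. With $p=\alpha/\tau\in(0,1)$, $z=e^{(c-x)/\tau}$ and $g(y)=y^{-p}(1-y)^{p-1}$, Laplace's method gives
\[
\Pb(Y\leq x)=\int_0^1[1+zg(y)]\,e^{-zg(y)}dy\sim\text{const}\cdot\sqrt z\,e^{-zg(p)} .
\]
The last assertion holds because $f_0\geq0$, and $f_0$ is below some constant with positive probability.
\end{pf}

\begin{lemma}
\label{common}
There is a $v>0$ such that $v_d=v$ for every active split of every state. The split $0$ is either active in all states or inactive in all states.
\end{lemma}

\begin{pf}
{\it Step 1: the velocities are positive.} Suppose that some active split of some state has $v_d=0$. Then $Y_d\geq c_d$, so $Z$ is bounded below. Now take any state, and let $v^*$ be its largest velocity. If $v^*>0$, each $Z_s$ is nondegenerate and has the type of $Z$. As $s\to\infty$, $Z_s-v^*s$ converges to $\max\{Y_d:v_d=v^*\}$, which is nondegenerate and unbounded below. This contradicts convergence of types.

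Hence all velocities vanish in all states. As $Z$ is nondegenerate, the split $0$ is always active, with $\alpha_0>0=\alpha_D$. It follows that the parent is unbounded, $A_t$ is bounded, $a(t)\to0$, and $V_1-V_0$ is bounded above. This contradicts the first part of Lemma~\ref{growth}.

{\it Step 2: $Z_s$ is a translate of $Z$.} Each $Y_d$ now has full support. Put $\tau_0=\alpha_D$ and $\tau_d=\alpha_d+\alpha_{d'}$ for $d\geq1$, and let $\tau_-$ be the least $\tau_d$ among the active splits. By Lemma~\ref{tails},
\[
\ln[-\ln\Pb(Z_s\leq x)]\sim|x|/\tau_-,\qquad x\to-\infty,
\]
for every $s$. So $\tau_-$ is determined by $H$, and $Z_s$ has the law of $Z+\beta(s)$, where $\beta(s)=\E Z_s-\E Z$. Convergence of types gives, along the subsequence and locally uniformly in $s$,
\be
A_{t+s}/A_t\to1,\qquad (B_{t+s}-B_t)/A_t\to\beta(s).
\label{AB}
\ee
The function $s\mapsto Z_s$ is convex. If two velocities differ, it has a corner in $(0,2)$ with positive probability. Therefore
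\be
\beta(2)-\beta(1)\geq\beta(1),
\label{convex}
\ee
with equality only if all active velocities equal $\beta(1)$.

{\it Step 3: only finitely many common velocities are possible.} Consider a state whose velocities all equal $v$. Every active $d\geq1$ satisfies $v\leq(D-1)\tau_d$. If $0$ is active then $v=D\tau_0$, so $\tau_0$ is the least $\tau_d$. Hence
\be
v=D\tau_-\quad\text{if $0$ is active},\qquad v\leq(D-1)\tau_-\quad\text{otherwise}.
\label{gap}
\ee
If $0$ is inactive, Lemma~\ref{tails} shows that the left tail of $H$ determines the set of active $\tau_d$, and that the right tail determines the largest active $\alpha_j$. For the split containing that index $j$ we have $v=j\alpha_j+(D-j)(\tau_d-\alpha_j)$. In both cases $v$ lies in a finite set ${\cal V}$ that depends only on $H$ and $D$.

{\it Step 4: the velocity converges.} We use it as a Lyapunov function, in the manner familiar from stochastic approximation \cite{Benaim}. Put $\psi_n=(B_{n+1}-B_n)/A_n$. Along integers $n$ that produce a state, (\ref{AB}) gives $\psi_n\to\beta(1)$ and $\psi_{n+1}\to\beta(2)-\beta(1)$. In particular $\psi_n$ is bounded. If it does not converge, there is a $y\notin{\cal V}$ with $\psi_n\geq y>\psi_{n+1}$ for infinitely many $n$. A state obtained from these $n$ has $\beta(1)\geq y\geq\beta(2)-\beta(1)$. By (\ref{convex}) all its velocities equal $y$, contradicting Step~3.

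So $\psi_n$ tends to some $v$, and all velocities equal $v$ in every state obtained along integers. By (\ref{ab}) and (\ref{AB}), passing from $\lfloor t\rfloor$ to $t$ changes neither the active splits nor their $\alpha_j$. This proves the first claim, and the second follows from (\ref{gap}).
\end{pf}

Put $Y_d=-\infty$ for an inactive split, and represent a state by the laws of $Y_0,\dots,Y_m$ on $[-\infty,\infty]$. The set $\Omega$ of states is then the set of limit points of the vector of laws of the $(X_d(t)-B_t)/A_t$. It is compact, and it is also {\it connected}. Otherwise there would be times $t_n,t_n'\to\infty$ with $t_n-t_n'\to0$ at which this vector approaches two disjoint closed parts of $\Omega$. This is excluded by (\ref{expand}) and (\ref{AB}).

%---------------------------------------------------------------------
\subsection{The unmutated block}
\label{visible}

The split $0$ needs separate treatment because it contains a copy of the parent. Suppose that it is active, and that all active $\alpha_j$ with $j\geq1$ equal one. With $z=e^{-x}$ and $C_d=e^{c_d}/(d!\,d'!)$, we then have
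\be
H(x)=\E\exp(-C_0ze^{\alpha_0f_0})\prod_{d=1}^m\Phi(C_dz)=\E e^{-z\Xi},\qquad
\Xi=C_0e^{\alpha_0f_0}+\sum_{d=1}^mC_de^{G_d}.
\label{Xi}
\ee
The law of $\Xi$ is determined by $H$, by uniqueness of Laplace transforms.

\begin{lemma}
\label{scale}
If the split $0$ is active, then $a(t)$ converges in $(0,\infty]$.
\end{lemma}

\begin{pf}
By Lemma~\ref{common} we may rescale so that $A_t=a(Dt)$ and $v=D$. Let $a_-\leq a_+$ be the lower and upper limits of $a(t)$. Since $\alpha_0=\lim1/a(Dt)$ is finite in every state, $a_->0$. Suppose that $a_-<a_+$.

Choose one state along which $a(Dt)\to a_-$. It has $\alpha_j\geq1$ for all active $j\geq1$. Choose another along which $a(Dt)\to a_+$, using record values of $a$ if $a_+=\infty$. It has $\alpha_j\leq1$ for all active $j\geq1$. In both states the relation $d\alpha_d+d'\alpha_{d'}=D$ forces equality. So (\ref{Xi}) holds in both, with $e^{\alpha_0f_0}$ equal to $W_-=e^{f_0/a_-}$ and to $W_+=e^{f_0/a_+}$ respectively.

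All limit points of $U(t)/t$ lie in $[a_-,a_+]$. Hence
\be
\E W_-^p=\infty\quad(p>1),\qquad \E W_+^p<\infty\quad(0<p<1).
\label{moments}
\ee
The second state shows that $\Xi$ has all moments of order less than one, and the first then shows the same for $W_-$. Since $W_+=W_-^{a_-/a_+}$, there is a $p\in(1,2)$ with $\E W_+^p<\infty$. Thus $\E e^{-zW_+}=1-z\E W_++O(z^p)$. Equating the two forms of (\ref{Xi}) and using (\ref{series}), we find constants $k,k'$ such that
\be
J(z)=\frac{1-\E e^{-zW_-}}{z}=\int_0^\infty e^{-zy}\,\Pb(W_->y)\,dy=k\ln\frac1z+k'+O(z^{p-1})
\ee
as $z\to0$. Clearly $k\geq0$.

If $k=0$, then $J(0)-J(z)=O(z^{p-1})$, so $\int_y^\infty\Pb(W_->u)\,du=O(y^{1-p})$. This gives $W_-$ a finite moment of order greater than one, contradicting (\ref{moments}).

If $k>0$, then $J(z)-J(rz)\to k\ln r$ for every $r>0$, and convexity of $J$ gives $-J'(z)\sim k/z$. Karamata's Tauberian theorem \cite{BGT} states that if $g\geq0$ has Laplace transform asymptotic to $k/z$ as $z\to0$, then $\int_0^yg\sim ky$ as $y\to\infty$. Apply it to $g(y)=y\Pb(W_->y)$. Integrating between $y$ and $ry$ with $r$ close to one, and using monotonicity of the tail, we get $\Pb(W_->y)\sim k/y$. Therefore $U(t)=a_-(t+\ln k)+o(1)$. By (\ref{ab}), $a(t)\to a_-$, which is again a contradiction.
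\end{pf}

Two cases remain.

Case a. The split $0$ is always active and $a(t)\to\sigma\in(0,\infty)$.

Case b. The split $0$ is always inactive, or it is always active and $a(t)\to\infty$. In the latter event $\alpha_0=0$. Thus every active $Y_d$ is a combination of Gumbel variables alone.

%---------------------------------------------------------------------
\subsection{Which splits can coexist}
\label{coexist}

\begin{lemma}
\label{persist}
In Case b, the active splits and their $\alpha_j$ are the same in all states. If more than one split is active, then $0$ is inactive, all active $\alpha_j$ are equal, and
\be
\int a(ty)\,g(y)\,dy\sim N(t),\qquad\text{where}\quad N(t)=\int_1^2a(ty)\,dy,
\label{flat}
\ee
for every continuous probability density $g$ with compact support in $(0,\infty)$.
\end{lemma}

\begin{pf}
Call an active split {\it double} if both of its coefficients $\alpha_j$ are positive, and {\it simple} otherwise. By Lemma~\ref{tails}, as $x\to-\infty$,
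\be
-\ln H(x)=\sum_{\tau\in{\cal T}}k_\tau e^{-x/\tau}+Ix+I'+o(1),\qquad I=\sum_{d\ \text{double}}\frac1{2\tau_d},
\label{left}
\ee
where ${\cal T}$ is the set of active $\tau_d$ and $k_\tau>0$. The set ${\cal T}$ and all the coefficients are determined by $H$.

{\it Step 1: double splits persist.} Since $d\neq d'$, the numbers $v$ and $\tau_d$ determine $\alpha_d$ and $\alpha_{d'}$. So on $\Omega$, the variable $Y_d$ is either $-\infty$ or has a translate of one of finitely many laws. Consequently the set of states in which $d$ is active with a given $\tau_d$ is open. Near any state, the list of double splits with their $\tau_d$ can therefore only grow. It cannot grow strictly, because $I$ is constant. By connectedness it is constant on $\Omega$.

{\it Step 2: all limiting ratios have one exponent.} Suppose that $a(r_it)/a(t)\to r_i^{\rho_i}$ for $i=1,2$, where $r_i>1$ and $\rho_i\in[-\infty,\infty]$. Letting $t\to\infty$ in the identity
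\[
\int_1^{r_2}\ln\frac{a(r_1ty)}{a(ty)}\,\frac{dy}{y}=\int_1^{r_1}\ln\frac{a(r_2ty)}{a(ty)}\,\frac{dy}{y}
\]
gives $\rho_1=\rho_2$. Call the common value $\rho$. It is finite as soon as two coefficients $\alpha_j$ are positive and constant on $\Omega$.

{\it Step 3: two double splits force $\rho=0$.} Let $d<e$ be double. The ratios of the integers $d<e<e'<d'$ generate a dense multiplicative subgroup of $(0,\infty)$. Otherwise the subgroup would have a rational generator $r>1$, and $d+d'=e+e'$ would read $1+r^k=r^i+r^j$ with $0<i<j<k$. But a monic integer polynomial with constant term one has no rational root greater than one.

We have $a(rt)/a(t)\to r^\rho$ for all $r$ in this subgroup. The measures $a(ty)\,dy/N(t)$ are therefore locally bounded on $(0,\infty)$. Any vague limit of them, multiplied by $y^{-1-\rho}$, is invariant under a dense group of dilations. Hence they converge to $Cy^\rho dy$, with $C>0$ fixed by the mass of $[1,2]$. Now
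\[
V_e-V_d=t\int_d^ea(ty)\,dy-t\int_{e'}^{d'}a(ty)\,dy .
\]
The left side is $O(A_t)=O(a_d)$. This is $o(tN(t))$, because (\ref{ab}) gives $a(dt)=o(\int_{dt}^{2dt}a)$. Thus $\int_d^ey^\rho dy=\int_{e'}^{d'}y^\rho dy$. The two intervals are disjoint and of equal length, so $\rho=0$. This proves (\ref{flat}). It also shows that all coefficients of double splits equal $v/D$.

{\it Step 4: simple splits persist.} A simple split with positive coefficient $\alpha_j$ has $\tau_d=v/j$, so its exponent in (\ref{left}) identifies $j$. If there is no double split, ${\cal T}$ therefore determines the simple splits. If there is exactly one, $I'$ determines its $c_d$, and subtracting its contribution from (\ref{left}) again reveals the simple splits. If there are several, they all have $\tau_d=2v/D$ by Step~3. This differs from every $v/j$ because $D$ is odd, so ${\cal T}$ determines the simple splits once more.

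{\it Step 5: a simple split is alone.} Suppose that a simple split, with $\alpha_j>0$, is active together with another split $e$. Then $\rho$ is finite by Step~2. If $j<D$, we have $a_{D-j}/a_j\to0$, which makes $\rho$ infinite. If $j=D$, we have $a(t)\to\infty$ and $V_0-V_e=O(a_D)$, contradicting the second part of Lemma~\ref{growth}. Hence, when several splits are active, all of them are double and Step~3 applies.
\end{pf}

%---------------------------------------------------------------------
\subsection{The weights of the splits}
\label{weights}

We first show that the weights converge. A finite product $\prod_d\Phi(C_dz)$ determines its nonzero $C_d$ up to order. Indeed, continue an equality between two such products analytically $n$ times around $z=0$. By (\ref{series}), the two corresponding polynomials in $y$,
\[
\prod_d\left[\Phi_0(C_dz)+C_dz\,\Phi_1(C_dz)(\ln C_d+y)\right],
\]
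agree at $y=\ln z+2\pi in$ for all $n$, and hence for all $y$. Putting $y=u/z$ and letting $z\to0$ recovers the polynomial $\prod_d(1+C_du)$.

In Case a, take $A_t=\sigma$, so that (\ref{Xi}) holds with $\alpha_0=1/\sigma$. The lower end of the support of $\Xi$ is $C_0e^{\inf U/\sigma}$. This determines $C_0$, and then the other $C_d$ are determined up to order. In Case b with several active splits, rescale so that all active $\alpha_j$ equal one. Then $H(x)=\prod_{d\geq1}\Phi(C_de^{-x})$. In both situations $\Omega$ is finite and connected, and so is a single point. Therefore
\be
(V_d-B_t)/A_t\to c_d\in[-\infty,\infty)\qquad\text{for every }d .
\label{cd}
\ee

The limits $c_d$ are related because all the $V_d$ are built from one function $b$. For a probability measure $P$ with compact support in $(0,\infty)$, write $(Pg)(t)=\int g(ty)\,P(dy)$. These averaging operators commute with one another and with $t\,d/dt$. Put
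\be
h=b-tb',\qquad \chi=th'=-t^2b'' .
\ee
For splits $d,e\geq1$ with $d\neq e$, we claim that
\be
V_d-V_0=Q_dh,\qquad V_e-V_d=\ln\left(\frac{ee'}{dd'}\right)P_{de}\chi
\label{kernels}
\ee
for suitable probability measures $Q_d$ and $P_{de}$.

The density of $Q_d$ is $y^{-2}(d\,{\bf 1}_{[d,D]}+d'{\bf 1}_{[d',D]})$. The first identity follows from $\partial_y[b(ty)/y]=-h(ty)/y^2$. The density of $P_{de}$ is $y^{-2}k(y)/\ln(ee'/dd')$, where
\[
k(y)=\min(y,e)+\min(y,e')-\min(y,d)-\min(y,d') .
\]
The function $k$ is continuous and compactly supported, and has the sign of $e-d$. The second identity follows by one integration by parts. Taking $b=\ln t$ in it shows that $P_{de}$ has mass one.

\begin{lemma}
\label{middle}
Let $1\leq d<m$ and $\epsilon>0$. The inequalities $V_d\geq V_0$ and $V_{d+1}-V_d\leq-\epsilon a_d$ cannot both hold for all large $t$.
\end{lemma}

\begin{pf}
Suppose that they do, and let $P=P_{d,d+1}$. By (\ref{kernels}), $P\chi\leq-\epsilon'a(dt)$ for some $\epsilon'>0$. Since $P\chi=-t^2(Pb)''$, the strictly increasing function $Pb$ is eventually convex. Hence $\liminf b(t)/t>0$, and integration by parts gives $\int^\infty a(t)\,dt/t=\infty$. From $t(Ph)'=P\chi$ we obtain $Ph\to-\infty$. But then $P(V_d-V_0)=Q_dPh\to-\infty$, contradicting $V_d\geq V_0$.
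\end{pf}

We can now finish the proof of Theorem~\ref{main}.

Case a. By (\ref{kernels}), $Q_e(V_d-V_0)=Q_d(V_e-V_0)$ for $d,e\geq1$. Passing to the limit with (\ref{cd}) gives $c_d=c_e$, the value $-\infty$ being allowed. This is (iv), with $\theta=e^{c_1-c_0}$.

Case b, one active split $d$. Then $d\succ e$ for every $e\neq d$, and Lemma~\ref{middle} excludes $1\leq d<m$. If $d=0$ we have (i). If $d=m$, the coefficients $\alpha_m,\alpha_{m+1}$ are constant on $\Omega$ and not both zero, which gives (ii).

Case b, several active splits. Fix an active $d$. For each other split $e\geq1$, (\ref{cd}) and (\ref{kernels}) give
\[
\frac{P_{de}\chi}{a_d}\to\kappa_e=\frac{c_e-c_d}{\ln(ee'/dd')}\in[-\infty,\infty].
\]
By (\ref{flat}), $(P_{de_1}P_{de_2}\chi)/N(t)\to\kappa_{e_2}$ for any two such splits $e_1,e_2$. The operators commute, so all the $\kappa_e$ have one value $\kappa$. This value is finite because some $e\neq d$ is active. Hence every split $e\geq1$ is active, and $c_e=\kappa\ln(ee')+\text{const}$. Lemma~\ref{persist} gives $1\succ0$ and $a_j/a_1\to1$ for $1\leq j<D$. Finally, Lemma~\ref{middle} with $d=1$ excludes $\kappa<0$. This is (iii), and Theorem~\ref{main} is proved. \hfill$\square$

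%---------------------------------------------------------------------
\subsection{Dependence on the number of mutations}
\label{depD}

One may hope that convergence for a few values of $D$ implies convergence for all. For a natural class of light tails, the implications that do hold can be described completely. Let $\mathbb{Q}_+$ be the multiplicative group of positive rationals.

\begin{theorem}
\label{arith}
Fix $\delta>1$, and consider the nonnegative parents in the Gumbel domain with $-\ln[1-q(f)]\sim f^\delta$. For each such parent there is a subgroup $\Gamma$ of $\mathbb{Q}_+$ such that, for odd $D\geq3$, a limit law exists if and only if
\[
\frac{D+1}{D-1}\in\Gamma .
\]
The limit is then the law of $G+[(D-1)/(D+1)]^{1-1/\delta}G'$. Conversely, every subgroup of $\mathbb{Q}_+$ arises from a parent in this class.
\end{theorem}

\begin{pf}
Put $\beta=1/\delta$. Since $U\geq0$, (\ref{ab}) gives $a=o(b)$, and the tail condition is equivalent to $b(t)\sim t^\beta$. By strict concavity, $V_m-V_d$ is asymptotic to a positive multiple of $t^\beta$ for $d<m$. Thus $m\succ d$, and only case (ii) of Theorem~\ref{main} can occur. It occurs if and only if $a(rt)/a(t)$ converges in $[0,\infty]$ for $r=(m+1)/m$. By l'H\^opital's rule applied to $b(rt)/b(t)$, the limit can only be $r^{\beta-1}$. The first two assertions therefore hold with the group
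\be
\Gamma=\{r\in\mathbb{Q}_+:\ a(rt)/a(t)\to r^{\beta-1}\}.
\label{group}
\ee

For the converse, let a subgroup $\Gamma$ be given. We first find frequencies $\omega_n\geq n$ such that, for $r\in\mathbb{Q}_+$,
\be
r^{i\omega_n}\to1\quad\text{if and only if}\quad r\in\Gamma .
\label{freq}
\ee
The idea of describing a subgroup by such a sequence is taken from \cite{BDS}. Characters separate the points of an abelian group. So for each $r\notin\Gamma$ there is a character of $\mathbb{Q}_+$ that is trivial on $\Gamma$ but not at $r$. List one such character for each $r$, and the trivial character, as $\zeta_1,\zeta_2,\dots$, repeating each infinitely often. Logarithms of primes are rationally independent. By Kronecker's theorem, the points $(p^{i\omega})_p$ with $\omega\geq n$ are thus dense in the torus, for any finite set of primes $p$. Choose $\omega_n\geq n$ with $|r^{i\omega_n}-\zeta_n(r)|<1/n$ for the first $n$ elements $r$ of an enumeration of $\mathbb{Q}_+$. This gives (\ref{freq}).

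Let $\varphi$ be smooth, with values in $[0,1]$, supported in $[0,3]$ and equal to one on $[1,2]$. Choose $x_n\geq\omega_n$ with $x_{n+1}>x_n+3n$. For $0<\epsilon<1$ define
\be
g(x)=\sum_n\varphi\left(\frac{x-x_n}{n}\right)\cos(\omega_nx),\qquad
a(t)=\beta t^{\beta-1}[1+\epsilon g(\ln t)],\qquad b(t)=\int_0^ta .
\ee
The terms of $g$ have disjoint supports, so $|g|\leq1$ and $g'(x)=O(x)$. Thus $a'/a\to0$, and $1-q(b(t))=e^{-t}$ defines a parent in the Gumbel domain. Integration by parts shows that the $n$th term contributes $O(\omega_n^{-1}e^{\beta\min(x,x_n+3n)})$ to $\int_{-\infty}^xe^{\beta y}g(y)\,dy$. Summing over the $n$ with $x_n\leq x$ gives $o(e^{\beta x})$, so $b(t)\sim t^\beta$. Finally, for fixed $r$,
\[
g(x+\ln r)-g(x)=\sum_n\varphi\left(\frac{x-x_n}{n}\right){\rm Re}\left[(r^{i\omega_n}-1)e^{i\omega_nx}\right]+o(1).
\]
For large $n$, the $n$th plateau contains a full period of $e^{i\omega_nx}$. The difference therefore tends to zero exactly when $r^{i\omega_n}\to1$. By (\ref{freq}), the group (\ref{group}) of this parent is the prescribed one.
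\end{pf}

For example, $D=3$ and $D=5$ correspond to the ratios $2$ and $3/2$, which generate the group of numbers $2^i3^j$. By a theorem of Levi ben Gerson \cite{Ribenboim}, the only consecutive positive integers of this form are $(1,2)$, $(2,3)$, $(3,4)$ and $(8,9)$. Within the class of Theorem~\ref{arith}, convergence for $D=3$ and $5$ therefore implies convergence for $D=7$ and $17$. Some parent converges for these four values and for no other odd $D\geq3$. More generally, no finite set of values of $D$ implies convergence for all, because a finitely generated subgroup involves only finitely many primes.

%=====================================================================
\section{Conclusions}
\label{con}

For two blocks, a fixed odd number $D\geq3$ of mutations and a nonnegative parent in a classical domain of attraction, Theorem~\ref{main} closes the list of limit laws begun in \cite{JDD,Jain}. Correlations change the limit only in the Gumbel domain. There they produce the sums $G+\lambda G'$ and the two families of Bessel products (\ref{kappalaw}) and (\ref{thetalaw}). Although the products have $(D-1)/2$ Bessel factors, their weights carry a single free parameter.

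The theorem also says where the mutations of the fittest sequence lie. Whenever a limit law exists, the splits that win with positive limiting probability form one of the sets $\{0\}$, $\{m\}$, $\{1,\dots,m\}$ and $\{0,\dots,m\}$. Thus the mutations are all in one block, or are shared as evenly as possible, or can be divided between the two blocks in every way. None of these parents can both have a limit law and single out an intermediate division.

The existence of a limit is a more delicate matter than for a single mutation. It is not decided by the limit of the scale factor or by the leading behaviour of the logarithm of the tail, and it can depend on the arithmetic of $D$.

We have not treated parents outside the three domains, even $D$, or more than two blocks. With more blocks, different divisions of the mutations can share a maximum $M_j$. The factorisation behind (\ref{left}) is then lost, and it would be interesting to know whether the list of limit laws remains as short.

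\end{document}
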